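\documentclass{siamltex}

\usepackage{amsfonts}
\usepackage{amsmath}

\newtheorem{example}{Example}[section]
\DeclareMathOperator{\trace}{tr}
\DeclareMathOperator{\dist}{dist}

\title{How much can random vectors accelerate \\ conjugate gradient?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A single symmetric positive definite system can be solved by block conjugate
gradient (block CG) after adding either $s-1$ random right-hand sides or $s-1$ random
initial guesses. For Gaussian vectors and exact arithmetic, we determine the least
number of steps of ordinary CG that matches $m$ block steps on every system.
It is $(2s-1)m-s+1$ in the first case and $sm$ in the second.
Matching means that, with probability at least $1-\delta$, the energy norm of the CG
error is at most that of the block CG error times a fixed polynomial, of high degree,
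in $sm$ and $1/\delta$. This factor does not depend on the order of the matrix, on its
eigenvalues, or on the right-hand side. With one step fewer, CG can make arbitrarily
little progress on a system that block CG solves to any prescribed accuracy.
\end{abstract}

\section{Introduction}\label{sec:introduction}
Let $A$ be an $n\times n$ symmetric positive definite (s.p.d.) matrix.
The conjugate gradient method (CG) \cite{HS} for $Ax=b$ uses one matrix-vector product
per step, and minimizes the $A$-norm of the error over a Krylov subspace.
Its optimality says nothing about methods that leave this subspace.

One such method is O'Leary's block CG \cite{OLeary}, which works on $s$ columns at once
and uses $s$ products per step. To apply it to a single system one has to supply
$s-1$ further columns, and there are two common ways to do so. One can append random
right-hand sides to $b$, as in \cite{CHLZ}. One can also repeat $b$ and vary the
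initial guess; see \cite{BBNP,CK}, and \cite{XR} for recent timings with duplicated
systems. Both ways appear in the study of superlinear convergence by Schaerer, Szyld,
and Torres \cite{SST}: the first motivates their work, and the second is used in their
experiments. They observe that a larger block brings forward the onset of
superlinearity, and they recommend a block about as large as the cluster of small
eigenvalues. This raises two questions. How large can the acceleration be, and in
particular can it exceed the factor $s$ that pays for the additional products?
Does it matter how the block is filled?

We answer both questions, for Gaussian vectors and in exact arithmetic. Put
\begin{equation}\label{eq:N}
 N=N(m):=\begin{cases}
 (2s-1)m-s+1 & \text{for random right-hand sides},\\
 sm & \text{for random initial guesses}.
 \end{cases}
\end{equation}
Let $r_N$ be the residual after $N$ steps of CG, and let $\hat r_m$ be the residual of
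the same system after $m$ steps of block CG, both starting from $r_0$.
We prove in Theorem~\ref{thm:main} that for every $A$ and $r_0$, with probability at
least $1-\delta$,
\begin{equation}\label{eq:intro}
 \|r_N\|_{A^{-1}}\le 10^8\,(N+1)^{21}\,\delta^{-5}\,\|\hat r_m\|_{A^{-1}} .
\end{equation}
In Theorem~\ref{thm:sharp} we prove that if $r_N$ is replaced by $r_{N-1}$, then no
factor depending only on $s$, $m$, and $\delta$ will do. The factor in \eqref{eq:intro}
is much too large to serve as a numerical estimate. Its merit is that it does not
depend on the system, and that it amounts to only $O(\log(N/\delta))$ digits of
accuracy. Up to these digits, random initial guesses never save matrix-vector products,
while random right-hand sides can divide their number by almost $2-1/s$, and by no
more. The latter saving occurs for a vector of ones and a cluster of $s$ small
eigenvalues, that is, in the situation singled out in \cite{SST}.

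Most of the earlier theory bounds the block error from above. This is the case for
the bound in terms of $\lambda_n/\lambda_s$ in \cite{OLeary}. It is also the case for
the results of Chen, Huber, Lin, and Zaid \cite{CHLZ}, who show that block CG with
appended vectors is at least as accurate as Nystr\"om-preconditioned CG for the same
number of passes over $A$, and who point out that this leaves open the comparison in
matrix-vector products. For low-rank approximation, Meyer, Musco, and Musco \cite{MMM}
show that a single vector reproduces the known guarantees of block methods, up to a
logarithmic dependence on spectral gaps. Kressner and Shao \cite{KS} obtain the sharp
dependence on the gaps for small-block Lanczos, with a constant that is exponential in
the number of wanted eigenvalues. In the other direction, Derezi\'nski, Epperly, and
Meyer \cite{DEM}, building on \cite{Chewi}, show that any randomized method needs
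about $\frac14\sqrt\kappa\log(1/\eta)$ products to reach the tolerance $\eta$ on
{\em some} s.p.d.\ system with condition number $\kappa$. The bound \eqref{eq:intro}
concerns block CG only, but it compares the actual errors on {\em each} system,
including those on which the methods converge superlinearly. We know of no earlier
comparison of this kind.

In Section~\ref{sec:bcg} we write both methods as polynomial minimization problems.
The bound \eqref{eq:intro} is proved in Section~\ref{sec:comparison}, and the examples
showing sharpness are in Section~\ref{sec:examples}.

Block vectors are set in bold type, and $\Phi$ denotes a matrix polynomial. The real
polynomials of degree at most $k$ form the space $\mathbb{P}_k$, and $\mathbb{P}_k^t$
consists of the column vectors of $t$ such polynomials. We write
$\|v\|_{A^{-1}}=(v^TA^{-1}v)^{1/2}$. A norm without subscript is Euclidean (spectral
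for matrices), $\dist$ is the Euclidean distance, $e_j$ is a coordinate vector, and
$\Pi_{\mathbb V}$ is the orthogonal projector onto a subspace $\mathbb V$.

\section{Block CG}\label{sec:bcg}
This section fixes the two random models and collects the tools that we need.
Let ${\cal K}_m(A,{\bf R}_0)\subseteq\mathbb{R}^n$ be the span of the columns of
${\bf R}_0,A{\bf R}_0,\ldots,A^{m-1}{\bf R}_0$, and let $r_0$ be the first column of the
initial block residual ${\bf R}_0={\bf B}-A{\bf X}_0$. The $A$-norm of an error equals
the $A^{-1}$-norm of its residual, and block CG minimizes it in each column.
Thus the CG residual $r_N$ and the first column $\hat r_m$ of the block residual
${\bf R}_m$ satisfy
\begin{equation}\label{eq:min}
 \|r_N\|_{A^{-1}}=\min_{v\in{\cal K}_N(A,r_0)}\|r_0-Av\|_{A^{-1}},\quad
 \|\hat r_m\|_{A^{-1}}=\min_{v\in{\cal K}_m(A,{\bf R}_0)}\|r_0-Av\|_{A^{-1}} .
\end{equation}
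We take these minimizations as the definition of the methods, so that a loss of rank in
the block recurrences plays no role.

\subsection{Two ways to fill the block}
Let $s\ge2$ and $t=s-1$. Let ${\bf G}$ be an $n\times t$ matrix with independent standard
normal entries. For fixed $A$ and $r_0$ we consider
\begin{equation}\label{eq:model}
 {\bf R}_0=[\,r_0,\ A^\beta{\bf G}\,],\qquad \beta\in\{0,1\}.
\end{equation}
The case $\beta=0$ is that of {\em random right-hand sides}: ${\bf B}=[b,{\bf G}]$ and
${\bf X}_0=[x_0,0]$. The case $\beta=1$ is that of {\em random initial guesses}:
${\bf B}=[b,\ldots,b]$ and ${\bf X}_0=[x_0,\ldots,x_0]-[0,{\bf G}]$.
Scaling ${\bf G}$ does not change $\hat r_m$. The number in \eqref{eq:N} is
\[
 N=m+t\mu,\qquad\text{where}\quad \mu:=m+(1-\beta)(m-1).
\]
We write $M:=N+1$, and note that $M\ge 2m+1\ge3$.

The model also covers ${\bf B}=[b,\ldots,b]$ with all the entries of ${\bf X}_0$
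independent and standard normal. Multiply ${\bf R}_0$ on the right by an orthogonal
matrix whose first column is $(1,\ldots,1)^T/\sqrt s$. The result is
$[\sqrt s\,(b-A\bar x),\,A{\bf G}]$, where $\bar x$ is the mean of the initial guesses
and ${\bf G}$ is standard normal and independent of $\bar x$. Conditionally on $\bar x$,
we are in the case $\beta=1$ with $r_0=b-A\bar x$. The vector $\hat r_m$ is then the mean
of the $s$ residuals.

\subsection{Residual polynomials}
Let $(\lambda_j,v_j)$ be orthonormal eigenpairs of $A$, with signs chosen so that
$v_j^Tr_0\ge0$. Set
\[
 w_j=\lambda_j^{-1/2}v_j^Tr_0,\qquad \rho_j=\lambda_j^{\beta+1/2},\qquad
 g_j={\bf G}^Tv_j .
\]
The $g_j$ are independent standard normal vectors in $\mathbb{R}^t$. For a scalar
polynomial $p$ and $q\in\mathbb{P}_{m-1}^t$, let $z(p,q)$ be the vector with entries
\begin{equation}\label{eq:z}
 z(p,q)_j=w_j\,p(\lambda_j)+\rho_j\,g_j^Tq(\lambda_j).
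\end{equation}
Then \eqref{eq:min} becomes
\begin{equation}\label{eq:poly}
 \|r_N\|_{A^{-1}}=\min_{\substack{P\in\mathbb{P}_N\\ P(0)=1}}\|z(P,0)\|,\qquad
 \|\hat r_m\|_{A^{-1}}=
 \min_{\substack{p\in\mathbb{P}_m,\ p(0)=1\\ q\in\mathbb{P}_{m-1}^t}}\|z(p,q)\| .
\end{equation}
For a set $S$ of indices we write $\pi_S(x)=\prod_{j\in S}(1-x/\lambda_j)$.

\subsection{Selection of rows}
We use two known results. The first is the maximal volume principle; see, e.g., \cite{GT}.

\begin{lemma}\label{lem:maxvol}
Let $\mathbb V\subseteq\mathbb{R}^\nu$ be a subspace of dimension $h$. There is a set $T$
of $h$ indices with the following properties.

{\rm (a)} There are numbers $|c_{ij}|\le1$ such that $v_i=\sum_{j\in T}c_{ij}v_j$ for all
$v\in\mathbb V$ and all $i$.

{\rm (b)} Each $\zeta\in\mathbb{R}^\nu$ agrees on $T$ with exactly one
$\tilde\zeta\in\mathbb V$, and for all $i$,
\[
 |\zeta_i-\tilde\zeta_i|\le\min_{v\in\mathbb V}\|\zeta-v\|_1
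 \le\sqrt\nu\,\dist(\zeta,\mathbb V).
\]

{\rm (c)} If $i\notin T$, then $\dist(e_i,\mathbb V)\ge\nu^{-1/2}$.
\end{lemma}

\begin{proof}
Take a matrix whose columns are a basis of $\mathbb V$, and let $T$ index an
$h\times h$ minor of largest modulus. Cramer's rule gives (a). For $i\notin T$ we have
$\zeta_i-\tilde\zeta_i=\zeta_i-\sum_{j\in T}c_{ij}\zeta_j$. This expression does not
change when an element of $\mathbb V$ is subtracted from $\zeta$, which gives (b).
For (c), take $\zeta=e_i$.
\end{proof}

The second is the coherence reducing reweighting of Cohen et al.

\begin{lemma}\label{lem:coherence}
{\rm \cite[Lemma~1]{Cohen}}
Let $Z$ be a real $n\times M$ matrix and let $\tau>0$. There is a diagonal matrix $D$ with
entries in $[0,1]$, at most $M/\tau$ of its diagonal entries being different from $1$,
such that all diagonal entries of the orthogonal projector onto the range of $DZ$ are at
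most $\tau$.
\end{lemma}

\section{A comparison bound for CG and block CG}\label{sec:comparison}
We first reduce the problem to $N+1$ eigenvalues, with weights normalized by the CG
error. It then remains to bound the block error from below. There are two possibilities.
If the random columns resolve an eigenvector at the lower end of the spectrum, the
determinant of a block residual polynomial gives the bound. If they do not, and the block
error is small, then the smallest eigenvalue can be deflated at almost no cost, and we
repeat the argument.

\subsection{Reference problems}
A {\em reference problem of degree} $k$, where $0\le k\le m$, consists of
$\nu=k+t\mu+1$ nodes $0<\lambda_1<\cdots<\lambda_\nu$ and of weights $w_j$, none of them
random, such that
\begin{equation}\label{eq:ref}
 w_j\ge|\ell_j|,\qquad \ell_j:=\prod_{i\ne j}(1-\lambda_j/\lambda_i)^{-1},
 \qquad j=1,\ldots,\nu .
\end{equation}
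Note that $\nu\le M$. With $\rho_j=\lambda_j^{\beta+1/2}$, independent standard normal
vectors $g_j$, and $z(p,q)\in\mathbb{R}^\nu$ as in \eqref{eq:z}, the {\em error} of the
problem is
\[
 \varepsilon:=\min\{\|z(p,q)\|:\ p\in\mathbb{P}_k,\ p(0)=1,\ q\in\mathbb{P}^t_{m-1}\}.
\]
Condition \eqref{eq:ref} has two consequences. Since $\ell_j$ is the value at $0$ of the
$j$th Lagrange polynomial,
\begin{equation}\label{eq:lagrange}
 \sum_j w_j|P(\lambda_j)|\ge1\qquad\text{if } P\in\mathbb{P}_{\nu-1},\ P(0)=1 .
\end{equation}
Since the factors of $\ell_j$ with $i>j$ exceed $1$,
\begin{equation}\label{eq:lowest}
 w_j|\pi_S(\lambda_j)|\ge1\qquad\text{if } j \text{ is the least index not in } S .
\end{equation}

That the worst case of $N$ steps of CG is governed by $N+1$ eigenvalues is due to
Greenbaum \cite{Greenbaum}. We need a reduction for a given $r_0$ which also controls the
block error, and which loses no factor depending on $n$.

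\begin{lemma}\label{lem:reduction}
Let $r_N\ne0$ and $0<\delta<1$. There is a reference problem of degree $m$, whose nodes
are $M$ of the eigenvalues of $A$ and whose vectors are the corresponding $g_j$, such that
with probability at least $1-\delta/3$,
\[
 \varepsilon\,\|r_N\|_{A^{-1}}\le 7M^{3/2}\delta^{-1/2}\,\|\hat r_m\|_{A^{-1}} .
\]
\end{lemma}

\begin{proof}
Here $w_j$ and $z$ refer to the original system. Discard the indices with $w_j=0$. This
leaves the first minimum in \eqref{eq:poly} unchanged and does not increase the second.
Since $r_N\ne0$, at least $M$ distinct eigenvalues remain.

Apply Lemma~\ref{lem:coherence} to the matrix $(w_j\lambda_j^i)$, $i=0,\ldots,N$, with
$\tau=\delta/(4M)$. We obtain numbers $\omega_j\in[0,1]$, equal to $1$ outside a set $E$
of at most $4M^2/\delta$ indices, such that the projector onto
\[
 \mathbb V=\{(\omega_jw_jP(\lambda_j))_j:\ P\in\mathbb{P}_N\}
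\]
has diagonal entries $\tau_j\le\tau$. We have $\sum_j\tau_j\le M$, and
$|v_j|\le\sqrt{\tau_j}\,\|v\|$ for $v\in\mathbb V$. In particular $\tau_j>0$ for
$j\notin E$. Put $\bar w_j=w_j$ for $j\in E$, and $\bar w_j=w_j/\sqrt{\tau_j}\ge w_j$ for
$j\notin E$. Then $\sum_j(w_j/\bar w_j)^2\le|E|+M\le5M^2/\delta$. By \eqref{eq:poly}, every
$P\in\mathbb{P}_N$ with $P(0)=1$ therefore satisfies
\begin{equation}\label{eq:chi}
 \max_j\bar w_j|P(\lambda_j)|\ge\chi:=\frac{\sqrt{\delta/5}}{M}\,\|r_N\|_{A^{-1}} .
\end{equation}
Let $T$ be given by Lemma~\ref{lem:maxvol} for the $M$-dimensional space of vectors
$(\bar w_jP(\lambda_j))_j$, $P\in\mathbb{P}_N$. The eigenvalues indexed by $T$ are
distinct, by (b). For $j\in T$ and $P=\pi_{T\setminus\{j\}}$, the maximum in
\eqref{eq:chi} is attained at $j$, by (a). Hence the nodes $\lambda_j$ and the weights
$\bar w_j/\chi$, $j\in T$, satisfy \eqref{eq:ref}. They do not depend on ${\bf G}$, and they
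form our reference problem.

Now let $\mathbb W=\{(\omega_j\rho_jg_j^Tq(\lambda_j))_j:\ q\in\mathbb{P}^t_{m-1}\}$, a random
space of dimension at most $tm\le M$. Its distribution is invariant under a change of sign
of any coordinate, so that $\mathbb{E}\,\Pi_{\mathbb W}$ is diagonal. Thus
$\mathbb{E}\trace(\Pi_{\mathbb V}\Pi_{\mathbb W})\le\tau M=\delta/4$. By Markov's
inequality, with probability at least $1-\delta/3$ we have
$\|\Pi_{\mathbb W}\Pi_{\mathbb V}\|^2\le\trace(\Pi_{\mathbb V}\Pi_{\mathbb W})\le3/4$, and
then $\|v\|\le2\dist(v,\mathbb W)$ for all $v\in\mathbb V$.

On this event, let $(p,q)$ attain the second minimum in \eqref{eq:poly}, and take
$v=(\omega_jw_jp(\lambda_j))_j$. We get $\|v\|\le2\|\hat r_m\|_{A^{-1}}$, and so
$\bar w_j|p(\lambda_j)|\le2\|\hat r_m\|_{A^{-1}}$ for $j\notin E$. For every $j$ it follows
that
\[
 |\bar w_jp(\lambda_j)+\rho_jg_j^Tq(\lambda_j)|
 \le|z(p,q)_j|+(\bar w_j-w_j)|p(\lambda_j)|\le3\|\hat r_m\|_{A^{-1}} .
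\]
Using the pair $(p,q/\chi)$ in the reference problem gives
$\varepsilon\le3\sqrt M\,\|\hat r_m\|_{A^{-1}}/\chi$, and $3\sqrt5<7$.
\end{proof}

\subsection{The contribution of the random columns}
From here to Lemma~\ref{lem:deflation} we work with one reference problem of degree $k$.
Let $h=k+tm\le\nu-1$ and
\[
 \mathbb U=\{z(p,q):\ p\in\mathbb{P}_k,\ p(0)=0,\ q\in\mathbb{P}^t_{m-1}\}.
\]
Almost surely,
\begin{equation}\label{eq:rank}
 \text{any $h$ entries of $z(p,q)\in\mathbb U$ determine $p$ and $q$.}
\end{equation}
Indeed, the relevant $h\times h$ determinant is a polynomial in the entries of the $g_j$.
It is nonzero if we take $g_j=0$ for $k$ of the indices, and $g_j=e_c$ for $m$ further
indices for each $c=1,\ldots,t$: the first group forces $p=0$, and the others then force
$q=0$.

Write $\Pi=\Pi_{\mathbb U}$. For $\zeta\in\mathbb{R}^\nu$ define $p_\zeta$ and $q_\zeta$,
both linear in $\zeta$, by $\Pi\zeta=z(p_\zeta,q_\zeta)$ and $p_\zeta(0)=0$. Set
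\[
 d_j=\dist(e_j,\mathbb U),\qquad |\zeta|_d=\sum_jd_j|\zeta_j| .
\]
By \eqref{eq:rank} we have $0<d_j\le1$. The number $d_j$ is the sine of the angle between
an eigenvector and the search space, a quantity of the kind used in the subspace bounds
of \cite{SS,SST}. For $w=(w_j)_j$ we have $\varepsilon=\dist(w,\mathbb U)$.

The two terms in \eqref{eq:z} can be large and cancel. The next lemma limits the
cancellation in the $j$th entry to a factor of about $1/d_j$.

\begin{lemma}\label{lem:gauss}
Fix $\zeta\in\mathbb{R}^\nu$, an index $j$, and $L>0$. With probability at least $1-4/L$,
\begin{equation}\label{eq:gauss}
 d_j\rho_j\|q_\zeta(\lambda_j)\|\le L\dist(\zeta,\mathbb U).
\end{equation}
\end{lemma}

\begin{proof}
Let $y\in\mathbb{R}^h$ be the vector of coefficients of $(p,q)$, and write
$z(p,q)_i=u_i^Ty$ and $\rho_jq(\lambda_j)=Fy$. The matrix $F$ is not random, and $u_j$ is
the sum of a fixed vector and $F^Tg_j$. The matrix $W=\sum_{i\ne j}u_iu_i^T$ is positive
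definite by \eqref{eq:rank}. Put
\[
 y'=W^{-1}\sum_{i\ne j}\zeta_iu_i,\qquad \sigma=\zeta_j-u_j^Ty',\qquad
 \vartheta=\|W^{-1/2}u_j\| .
\]
If $y$ represents $\Pi\zeta$, the normal equations read $(W+u_ju_j^T)(y-y')=\sigma u_j$.
The Sherman--Morrison formula gives
\[
 d_j^2=\frac1{1+\vartheta^2},\qquad y=y'+d_j^2\sigma W^{-1}u_j,\qquad
 e_j^T(I-\Pi)\zeta=d_j^2\sigma .
\]
By the last identity and the Cauchy--Schwarz inequality,
$d_j|\sigma|\le\dist(\zeta,\mathbb U)$.

Condition on the $g_i$ with $i\ne j$. Then $\sigma$ is normal with standard deviation
$\|Fy'\|$. If $v$ is a leading unit right singular vector of $FW^{-1/2}$, then
$\vartheta\ge|v^TW^{-1/2}u_j|$, and $v^TW^{-1/2}u_j$ is normal with standard deviation
$\|FW^{-1/2}\|$. Whatever its mean, a normal variable is smaller in modulus than $2/L$
times its standard deviation with probability at most $2/L$. So, with probability at least
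$1-4/L$, both $\|Fy'\|\le L|\sigma|/2$ and $\|FW^{-1/2}\|\le L\vartheta/2$. In that case
\[
 \|Fy\|\le\tfrac12L|\sigma|+\tfrac12L\,d_j^2\vartheta^2|\sigma|\le L|\sigma| ,
\]
and we multiply by $d_j$.
\end{proof}

Fix $L\ge1$ and $\gamma\ge1$, and put
\begin{equation}\label{eq:constants}
 C=\gamma L,\qquad K=12\,CM^3,\qquad H=4\,CK^2 .
\end{equation}
We call the reference problem {\em regular} if \eqref{eq:rank} holds, if
$\|g_j\|\le\gamma$ for all $j$, and if \eqref{eq:gauss} holds for all $j$ and all
$\zeta\in\{w,e_1,\ldots,e_\nu\}$. The next two lemmas are deterministic statements about
regular problems. By linearity, in such a problem {\em every} $\zeta$ satisfies
\begin{equation}\label{eq:all}
 \dist(\zeta,\mathbb U)\le|\zeta|_d,\qquad
 d_j\rho_j\|q_\zeta(\lambda_j)\|\le L|\zeta|_d\quad\text{for all } j .
\end{equation}
We measure how much the random columns can contribute at the $j$th node by
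\[
 a_j:=\max\{\rho_j|f(\lambda_j)|:\ f\in\mathbb{P}_{m-1},\
 d_i\rho_i|f(\lambda_i)|\le1\text{ for all } i\}\ \le\ 1/d_j .
\]
Applying this definition to multiples of $v^Tq_w$ and $v^Tq_\zeta$, for unit vectors
$v\in\mathbb{R}^t$, we obtain
\begin{equation}\label{eq:a}
 \rho_j\|q_w(\lambda_j)\|\le La_j\varepsilon,\qquad
 \rho_j\|q_\zeta(\lambda_j)\|\le La_j|\zeta|_d .
\end{equation}

\subsection{A determinant bound}
We treat first the case in which $a_l$ is large for a node at or near $\lambda_1$. This is
the step that determines the two values of $N$.

\begin{lemma}\label{lem:det}
In a regular reference problem, suppose that $a_l\ge K$ for an index $l$ with
$\lambda_1\ge(1-\frac1{4m})\lambda_l$. Then $\varepsilon\ge1/(2LM^3)$.
\end{lemma}

\begin{proof}
{\em Step 1: a scalar polynomial.}
By assumption there is $f_0\in\mathbb{P}_{m-1}$ with $f_0(\lambda_l)=1$ and
$d_j\rho_j|f_0(\lambda_j)|\le\rho_l/K$ for all $j$. Write
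$f_0(x)=\prod_\theta(x-\theta)/(\lambda_l-\theta)$, the product being over its complex
roots, and define the real polynomial
\[
 f(x)=\prod_{{\rm Re}\,\theta\ge\lambda_l/2}(1-x/\theta).
\]
A root that is kept satisfies $|\theta|\ge|\lambda_l-\theta|$. A root that is dropped
satisfies $|x-\theta|\ge|\lambda_l-\theta|$ for $x\ge\lambda_l$. It also satisfies
$|\lambda_l-\theta|\ge\lambda_l/2$, whence
$|x-\theta|\ge(1-\frac1{2m})|\lambda_l-\theta|$ for $\lambda_1\le x\le\lambda_l$.
Since $(1-\frac1{2m})^{m-1}\ge\frac12$, we have $|f|\le2|f_0|$ on $[\lambda_1,\infty)$.
Moreover $\rho_l\le(4/3)^{3/2}\rho_1\le2\rho_1$. Therefore
\begin{equation}\label{eq:f}
 f\in\mathbb{P}_{m-1},\qquad f(0)=1,\qquad
 d_j\rho_j|f(\lambda_j)|\le4\rho_1/K\quad\text{for all } j .
\end{equation}

{\em Step 2: interpolation.}
Let $T$ be given by Lemma~\ref{lem:maxvol} for $\mathbb U$, so that $d_i\ge M^{-1/2}$ for
$i\notin T$. Consider the $s$ vectors and numbers
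\[
 \zeta^{(0)}=w,\quad \Delta_0=\varepsilon;\qquad
 \zeta^{(c)}_j=\frac{\rho_j}{\lambda_j}f(\lambda_j)\,g_j^Te_c,\quad
 \Delta_c=\frac{4\gamma M}{K}\,\frac{\rho_1}{\lambda_1}\quad(1\le c\le t).
\]
By \eqref{eq:f}, $|\zeta^{(c)}|_d\le\Delta_c$ for $c\ge1$. Regularity and \eqref{eq:all}
show that, for all $c\ge0$ and all $j$,
\[
 \dist(\zeta^{(c)},\mathbb U)\le\Delta_c,\qquad
 d_j\rho_j\|q_{\zeta^{(c)}}(\lambda_j)\|\le L\Delta_c .
\]
Let $z(p_c,q_c)\in\mathbb U$ agree with $\zeta^{(c)}$ on $T$, and put
$y^{(c)}=\zeta^{(c)}-z(p_c,q_c)$. By Lemma~\ref{lem:maxvol}(b), the entries of $y^{(c)}$
have modulus at most $\sqrt M\Delta_c$, so that $|y^{(c)}|_d\le M^{3/2}\Delta_c$. Since
$q_c=q_{\zeta^{(c)}}-q_{y^{(c)}}$, another use of \eqref{eq:all} gives, for $i\notin T$,
\begin{equation}\label{eq:column}
 |y^{(c)}_i|+\rho_i\|q_c(\lambda_i)\|
 \le\sqrt M\,(1+L+LM^{3/2})\Delta_c\le2LM^2\Delta_c .
\end{equation}

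{\em Step 3: the determinant.}
Form the $s\times s$ matrix polynomial
\[
 \Phi(x)=\begin{bmatrix}1&0\\0&f(x)I_t\end{bmatrix}
 -\begin{bmatrix}p_0(x)&\cdots&p_t(x)\\ x\,q_0(x)&\cdots&x\,q_t(x)\end{bmatrix}.
\]
Its first row has degree at most $k$, its other rows have degree at most $m$, and
$\Phi(0)=I_s$. Thus $\det\Phi\in\mathbb{P}_{k+tm}$ and $\det\Phi(0)=1$. The first row of
\[
 {\cal Y}_i=\begin{bmatrix}w_i&(\rho_i/\lambda_i)g_i^T\\
 0&(\rho_i/\lambda_i)I_t\end{bmatrix}\Phi(\lambda_i)
\]
is $(y_i^{(0)},\ldots,y_i^{(t)})$. It vanishes for $i\in T$, and so does
$\det\Phi(\lambda_i)$.

Let $i\notin T$. By \eqref{eq:column}, the first column of ${\cal Y}_i$ has norm at most
$2LM^2\varepsilon$. By \eqref{eq:f} and \eqref{eq:column}, each other column has norm at
most
\[
 2LM^2\Delta_c+\frac{\rho_i}{\lambda_i}|f(\lambda_i)|
 \le\frac{8CM^3+4\sqrt M}{K}\,\frac{\rho_1}{\lambda_1}\le\frac{\rho_1}{\lambda_1}.
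\]
Hadamard's inequality now yields
\begin{equation}\label{eq:hadamard}
 w_i|\det\Phi(\lambda_i)|\le2LM^2\varepsilon\,(\lambda_1/\lambda_i)^{(\beta-1/2)t}.
\end{equation}
If $\beta=1$, the last factor is at most $1$, and we take $P=\det\Phi$. If $\beta=0$, then
\eqref{eq:f} gives
$|f(\lambda_i)|\le(4\sqrt M/K)\rho_1/\rho_i\le(\lambda_1/\lambda_i)^{1/2}$, and we take
$P=f^{\,t}\det\Phi$. In both cases $P$ has degree at most $k+t\mu=\nu-1$, $P(0)=1$, and
$w_i|P(\lambda_i)|\le2LM^2\varepsilon$ for every $i$. By \eqref{eq:lagrange},
$1\le2LM^3\varepsilon$.
\end{proof}

\subsection{Deflation of the smallest node}
The {\em deflation} of a reference problem of degree $k\ge1$ has the nodes
$\lambda_2,\ldots,\lambda_\nu$, the same vectors $g_j$, and the weights
$w_j'=w_j(\lambda_j/\lambda_1-1)$. Removing $\lambda_1$ multiplies $|\ell_j|$ by the same
factor, so the deflation is a reference problem of degree $k-1$. As in the analysis of
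van der Sluis and van der Vorst \cite{SV}, we modify a residual polynomial so that it
vanishes at $\lambda_1$. Here the modification is made by subtracting an element of
$\mathbb U$.

\begin{lemma}\label{lem:deflation}
If a regular reference problem of degree $k$ has error $\varepsilon<1/H$, then $k\ge1$,
and the error $\varepsilon'$ of its deflation satisfies
$\varepsilon'\le\varepsilon(1+H\varepsilon)$.
\end{lemma}

\begin{proof}
Let $p=1-p_w$, so that $r=z(p,-q_w)=(I-\Pi)w$ has norm $\varepsilon$. By \eqref{eq:a},
\begin{equation}\label{eq:p}
 w_j|p(\lambda_j)|\le\varepsilon+\gamma La_j\varepsilon\le C(1+a_j)\varepsilon .
\end{equation}
Put $\omega_j=w_j/(1+a_j)$. Apply Lemma~\ref{lem:maxvol} to the space of vectors
$(\omega_j\phi(\lambda_j))_j$ with $\phi\in\mathbb{P}_k$ and $\phi(0)=0$, and call $S$ the
resulting set of $k$ indices. The difference between $(\omega_j)_j$ and its interpolant is
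$(\omega_j\pi_S(\lambda_j))_j$. Part (b) of that lemma, with $\phi=1-p$, and \eqref{eq:p}
give
\begin{equation}\label{eq:S}
 w_j|\pi_S(\lambda_j)|\le MC(1+a_j)\varepsilon\qquad\text{for all } j .
\end{equation}

Let $l$ be the least index not in $S$. By \eqref{eq:lowest} and \eqref{eq:S},
$1+a_l>H/(MC)\ge2K$, so that $a_l\ge K$. On the other hand
$\varepsilon<1/H\le1/(2LM^3)$, so no index satisfies the hypothesis of
Lemma~\ref{lem:det}. Consequently
\begin{equation}\label{eq:gap}
 \lambda_1<\Bigl(1-\frac1{4m}\Bigr)\lambda_l\qquad\text{and}\qquad a_1<K .
\end{equation}
In particular $l>1$, so that $1\in S$ and $k\ge1$.

Let $\phi(x)=(x/\lambda_1)\pi_{S\setminus\{1\}}(x)$. By \eqref{eq:lowest},
$w_1|\phi(\lambda_1)|\ge1$. The polynomial $\phi$ vanishes at the other nodes indexed by
$S$. For $j\notin S$ we have $\lambda_j\ge\lambda_l$, and by \eqref{eq:gap},
\[
 |\phi(\lambda_j)|=\frac{\lambda_j}{\lambda_j-\lambda_1}|\pi_S(\lambda_j)|
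 \le4m|\pi_S(\lambda_j)|\le2M|\pi_S(\lambda_j)| .
\]
Write $z(\phi,0)=w_1\phi(\lambda_1)e_1+\zeta$. From \eqref{eq:S} and $d_j(1+a_j)\le2$ we get
$|\zeta|_d\le4CM^3\varepsilon\le K\varepsilon$. With $\psi=\phi-p_\zeta$, which vanishes at
$0$, consider
\[
 u=z(\psi,-q_\zeta)=w_1\phi(\lambda_1)e_1+(I-\Pi)\zeta .
\]
By \eqref{eq:all}, $\|(I-\Pi)\zeta\|\le K\varepsilon$. Comparing the first entries of the
two expressions for $u$, and using \eqref{eq:a} and \eqref{eq:gap}, we find
\[
 w_1|\psi(\lambda_1)|\ge1-K\varepsilon-\gamma La_1K\varepsilon
 \ge1-2CK^2\varepsilon\ge\tfrac12 .
\]
So $\alpha=p(\lambda_1)/\psi(\lambda_1)$ satisfies
$|\alpha|\le2C(1+K)\varepsilon\le4CK\varepsilon$, by \eqref{eq:p}.

We can now write $p-\alpha\psi=(1-x/\lambda_1)\bar p$ with $\bar p\in\mathbb{P}_{k-1}$ and
$\bar p(0)=1$. With $\bar q=q_w-\alpha q_\zeta$, the entries of $\alpha u-r$ with index
$j\ge2$ are $w_j'\bar p(\lambda_j)+\rho_jg_j^T\bar q(\lambda_j)$. Hence
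$\varepsilon'\le\varepsilon+|\alpha|K\varepsilon\le\varepsilon(1+H\varepsilon)$.
\end{proof}

The loss in this lemma is of second order in $\varepsilon$. For this reason it can be
applied $m$ times without producing an exponential factor.

\subsection{The comparison theorem}
We now combine the preceding lemmas.

\begin{theorem}\label{thm:main}
Let $A$ be s.p.d., $r_0\in\mathbb{R}^n$, $s\ge2$, $m\ge1$, and $0<\delta<1$. Let block CG
start from the Gaussian block \eqref{eq:model}. Let $N=(2s-1)m-s+1$ if $\beta=0$, and
$N=sm$ if $\beta=1$. Then, with probability at least $1-\delta$, the residuals defined by
\eqref{eq:min} satisfy
\[
 \|r_N\|_{A^{-1}}\le10^8\,(N+1)^{21}\,\delta^{-5}\,\|\hat r_m\|_{A^{-1}} .
\]
\end{theorem}

\begin{proof}
We may assume that $r_N\ne0$. Take the reference problem of Lemma~\ref{lem:reduction} and
its $m$ successive deflations, and denote by $\varepsilon_k$ the error of the one of degree
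$k$. Their nodes and weights are not random. Set $L=12M^3/\delta$ and
$\gamma=M\sqrt{3/\delta}$.

Regularity of all these problems requires at most $(m+1)M(M+1)\le M^3$ instances of
\eqref{eq:gauss}. By Lemma~\ref{lem:gauss}, the probability that one of them fails is at
most $\delta/3$. The sum of the $M$ numbers $\|g_j\|^2$ has mean $Mt\le M^2$, so it exceeds
$\gamma^2$ with probability at most $\delta/3$. Thus, with probability at least $1-\delta$,
all $m+1$ problems are regular and the inequality of Lemma~\ref{lem:reduction} holds.

On this event we claim that $\varepsilon_k\ge1/((k+1)H)$ for $k=0,\ldots,m$. For $k=0$ this
is part of Lemma~\ref{lem:deflation}. If the claim failed first at some $k\ge1$, the same
lemma would give
\[
 \varepsilon_{k-1}<\frac1{(k+1)H}\cdot\frac{k+2}{k+1}\le\frac1{kH},
\]
a contradiction. Hence $1/\varepsilon_m\le MH=576\,C^3M^7$, where
$C=\gamma L\le21M^4\delta^{-3/2}$. Lemma~\ref{lem:reduction} now gives the result with the
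factor $7\cdot576\cdot21^3\,M^{41/2}\delta^{-5}\le10^8M^{21}\delta^{-5}$.
\end{proof}

The theorem can be restated in terms of iteration counts. We say that a method reaches
the tolerance $\eta$ when the $A^{-1}$-norm of its residual is at most
$\eta\|r_0\|_{A^{-1}}$.

\begin{corollary}\label{cor:counts}
Let $r_0\ne0$ and $0<\eta,\delta<1$, and suppose that CG first reaches the tolerance
$\eta$ at step $J$. With probability at least $1-\delta$, block CG started from
\eqref{eq:model} needs at least $(J+s-1)/(2s-1)$ steps if $\beta=0$, and at least $J/s$
steps if $\beta=1$, to reach the tolerance $10^{-8}\delta^5J^{-21}\eta$.
\end{corollary}

\begin{proof}
If $J\le N(1)=s$, both bounds are at most $1$. Otherwise apply Theorem~\ref{thm:main} with
the largest $m$ such that $N(m)<J$. Block CG has not reached the stated tolerance at step
$m$, nor at any earlier step. The number $m'$ of steps that it needs therefore satisfies
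$N(m')\ge J$.
\end{proof}

Only the column $\hat r_m$ enters these statements. They apply even if the iteration is
stopped before the other columns have converged.

\section{Examples}\label{sec:examples}
We show that the values of $N$ cannot be lowered, and then examine a spectrum like the one
in \cite[Example~4.4]{SST}. The examples are analytic. In all of them $A$ is diagonal, with
increasing entries, and $r_0=(1,\ldots,1)^T$.

We need an upper bound for $\beta=0$. It comes from the usual device of spending the $s$
columns on $s$ eigenvectors; cf.\ \cite{OLeary}. Suppose that
$\lambda_{s+1},\ldots,\lambda_n\in[1,\kappa]$, and let $f\in\mathbb{P}_{m-1}$ satisfy
$f(\lambda_j)\ge1/2$ for $j\le s$. The top $s\times s$ block ${\cal C}$ of ${\bf R}_0$ is
almost surely invertible. So there is $c\in\mathbb{R}^s$, with
$\|c\|\le2\sqrt s\,\|{\cal C}^{-1}\|/\lambda_1$, for which the first $s$ entries of
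$r_0-Af(A){\bf R}_0c$ vanish. Bounding the other entries, and using
$\|r_0\|_{A^{-1}}\ge\lambda_1^{-1/2}$, we obtain
\begin{equation}\label{eq:upper}
 \frac{\|\hat r_m\|_{A^{-1}}}{\|r_0\|_{A^{-1}}}\le
 \sqrt n\,\Bigl(\lambda_1^{1/2}+Y\lambda_1^{-1/2}\max_{j>s}|f(\lambda_j)|\Bigr),
\end{equation}
where $Y=2\sqrt{s\kappa/n}\,\|{\cal C}^{-1}\|\,\|{\bf R}_0\|$. Since
$\mathbb{E}\|{\bf R}_0\|^2\le ns$, for fixed $s$ and $\kappa$ the variable $Y$ is bounded in
probability, uniformly in $n$ and in the eigenvalues.

\begin{theorem}\label{thm:sharp}
Let $s\ge2$, $m\ge1$, $\beta\in\{0,1\}$, and $0<\eta<1$, and let $N$ be as in
Theorem~{\rm\ref{thm:main}}. There is a diagonal s.p.d.\ matrix of order $N$ such that, for
$r_0=(1,\ldots,1)^T$,
\[
 \|r_{N-1}\|_{A^{-1}}\ge(1-\eta)\|r_0\|_{A^{-1}},
\]
while block CG started from \eqref{eq:model} satisfies
$\|\hat r_m\|_{A^{-1}}\le\eta\|r_0\|_{A^{-1}}$ with probability at least $1-\eta$.
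\end{theorem}

\begin{proof}
Take $N$ distinct eigenvalues, and define $\ell_j$ as in \eqref{eq:ref}. The values of a
polynomial $P\in\mathbb{P}_{N-1}$ with $P(0)=1$ are constrained only by
$\sum_j\ell_jP(\lambda_j)=1$. Minimizing $\sum_jP(\lambda_j)^2/\lambda_j$ gives
\[
 \frac{\|r_0\|^2_{A^{-1}}}{\|r_{N-1}\|^2_{A^{-1}}}
 =\Bigl(\sum_j\lambda_j^{-1}\Bigr)\Bigl(\sum_j\lambda_j\ell_j^2\Bigr)
 =:\Theta(\lambda_1,\ldots,\lambda_N).
\]
For any fixed number of nodes $\lambda_j=\Gamma^{j-1}$, as $\Gamma\to\infty$ we have
$\ell_1\to1$ and $\ell_j=O(1/\lambda_j)$ for $j\ge2$. Hence $\Theta\to1$.

If $\beta=1$ or $m=1$, then $N=sm$, and we take these geometric eigenvalues with $\Gamma$
large. The argument for \eqref{eq:rank} shows that the block Krylov subspace is almost
surely all of $\mathbb{R}^N$, so that $\hat r_m=0$.

Let now $\beta=0$ and $m\ge2$, so that $N-s=(2s-1)(m-1)$. Fix $\Gamma>1$ such that
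$\Theta(1,\Gamma,\ldots,\Gamma^{s-1})<(1-\eta)^{-2}$. For small $\xi>0$ take
\[
 \lambda_j=\Gamma^{j-1}\xi^{\,2m-2-1/s}\quad(j\le s),\qquad
 \lambda_j=1+(j-s)\xi\quad(s<j\le N).
\]
Let $\xi\to0$. For $j\le s$, the number $\ell_j$ tends to the corresponding number for the
nodes $1,\Gamma,\ldots,\Gamma^{s-1}$. For $j>s$ we have
$\ell_j=O(\lambda_1^s\,\xi^{-(N-s-1)})$, and so
\[
 \ell_j^2/\lambda_1=O\bigl(\lambda_1^{2s-1}\xi^{-2(N-s-1)}\bigr)=O(\xi^{1/s}).
\]
It follows that
$\Theta(\lambda_1,\ldots,\lambda_N)\to\Theta(1,\Gamma,\ldots,\Gamma^{s-1})$, which proves
the first assertion for small $\xi$. For the second, use \eqref{eq:upper} with $\kappa=2$
and $f(x)=(1-x)^{m-1}$. Then
$\lambda_1^{-1/2}\max_{j>s}|f(\lambda_j)|=O(\xi^{1/(2s)})$, and the right-hand side of
\eqref{eq:upper} tends to zero in probability.
\end{proof}

In Theorem~\ref{thm:sharp}, CG runs to its last step. The next example shows that the
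factor $2s-1$ also appears long before termination, with a fixed interval of large
eigenvalues.

\begin{example}\label{ex:cluster}
{\rm
Fix $s\ge2$ and $\kappa>1$, and let $\varrho=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. For a large
integer $\Lambda$, let $A$ have the cluster $\lambda_j=j\varrho^\Lambda$, $j=1,\ldots,s$,
together with $\Lambda^3$ equally spaced eigenvalues from $1$ to $\kappa$. We claim that,
with probability tending to one as $\Lambda\to\infty$, the numbers of steps needed to
reach the tolerance $e^{-\sqrt\Lambda}$ are as follows.
\begin{center}
\begin{tabular}{l|l}
CG & at least $(s-\frac12-o(1))\Lambda$\\[2pt]
block CG, random initial guesses & at least $(1-\frac1{2s}-o(1))\Lambda$\\[2pt]
block CG, random right-hand sides & at most $(\frac12+o(1))\Lambda$
\end{tabular}
\end{center}

For the last row, use \eqref{eq:upper} with the Chebyshev polynomial $f$ of degree $m-1$
for $[1,\kappa]$, normalized by $f(0)=1$. It satisfies $|f|\le2\varrho^{m-1}$ on
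$[1,\kappa]$. If $m=\lceil c\Lambda\rceil$ with $c>1/2$ fixed, then $f(\lambda_j)\to1$ for
$j\le s$, and the right-hand side of \eqref{eq:upper} is at most $1+Y$ times a quantity
that decays exponentially in $\Lambda$.

For the first row, fix $0<c<s-1/2$ and put $\eta_0=2^{-s-2}/s$. Suppose that a polynomial
$P$ of degree at most $c\Lambda$, with $P(0)=1$, reaches the tolerance $\eta_0$. For large
$\Lambda$ we have $\|r_0\|_{A^{-1}}^2\le2s/\lambda_1$, and hence
$|P(j\lambda_1)|\le2^{-s-1}$ for $j=1,\ldots,s$. The $s$th forward difference of $P$ at $0$,
with step $\lambda_1$, then has modulus at least $1/2$. So $|P^{(s)}|\ge\lambda_1^{-s}/2$ at
some point of $[0,s\lambda_1]$. On the other hand, $|P|=O(\lambda_1^{-1/2})$ at the equally
spaced eigenvalues. Their spacing is $O(\Lambda^{-3})$ and the degree is $O(\Lambda)$, so
A.~A.~Markov's inequality for derivatives extends this bound to $[1,\kappa]$, and gives
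$|P^{(s)}|=O(\Lambda^{2s}\lambda_1^{-1/2})$ there. By the extremal growth of Chebyshev
polynomials, the same bound holds on $[0,1]$ after multiplication by
$\varrho^{-c\Lambda}=\lambda_1^{-c}$. Since $c+1/2<s$, this is a contradiction for large
$\Lambda$.

For the middle row, take the same $c$ and apply Theorem~\ref{thm:main} with $\beta=1$,
$m=\lfloor c\Lambda/s\rfloor$, and $\delta=1/\Lambda$. CG has not reached the tolerance
$\eta_0$ after $sm$ steps. Hence the relative block error after $m$ steps is at least a
constant times $\Lambda^{-26}$, which exceeds $e^{-\sqrt\Lambda}$ for large $\Lambda$.
}
\end{example}

\section{Conclusions}\label{sec:conclusions}
For Gaussian vectors and exact arithmetic, we have determined how many CG steps are needed
to match $m$ steps of block CG on every s.p.d.\ system, up to a factor in the $A$-norm of
the error that is independent of the system. The number is $sm$ when the block is filled
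with random initial guesses, and $(2s-1)m-s+1$ when it is filled with random right-hand
sides. In this sense CG always needs fewer than twice as many matrix-vector products as
either block method. The two ways of filling the block are not interchangeable: for the
cluster of small eigenvalues in Example~\ref{ex:cluster}, random right-hand sides are
asymptotically faster by a factor of at least $2-1/s$.

We have not tried to reduce the exponents in Theorem~\ref{thm:main}, and we do not know
whether the factor has to grow with $N$ at all. The results count matrix-vector products.
They do not address rounding errors, or the savings in time that come from forming $s$
products together.

\end{document}
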